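\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bracket}[1]{\langle #1\rangle}

\title[Euclidean distortion of rotational manifolds]{On the Euclidean distortion of Wasserstein distances between rotations of a random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how well the quadratic Wasserstein distances between rotated copies of a random vector in $\R^2$ can be described by Euclidean quantities, such as the mean--covariance lower bound computed by Hamm and Korzeniowski. We show that the rotations of a single random vector can approximate the Jacobian torus of any weighted planar graph. This yields smooth, compactly supported densities whose $N$ equally spaced rotations need distortion at least $c\log\log N$ in every Euclidean space. In particular, no mean--covariance bound is accurate up to a universal factor, even if it uses features tailored to the random vector. Finally, we show that the Wassmap embedding of $N$ rotations, with all positive eigenvalues retained, can inflate distances by a factor $N^{1/4-o(1)}$. The exponent $1/4$ is the largest possible for any metric.
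\end{abstract}

\maketitle

\section{Introduction}

Manifold learning in Wasserstein space treats images as probability measures, computes the transport distances between them, and looks for points of a Euclidean space with nearly the same distances. The basic test cases are the families obtained by translating, dilating or rotating one image. The first two families are isometric to Euclidean sets, and the Wassmap algorithm recovers them exactly \cite{HHK}.

Rotations are less well understood. Negrini and Nurbekyan \cite{NN} used ellipses to show that a rotational manifold need not be isometric to a circle. On the other hand, Hamm and Korzeniowski \cite{HK} computed a lower bound for the distance between rotated copies of a planar random vector in terms of its mean and covariance. They compared this bound with the difference of the angles, found it numerically accurate for several shapes, and observed nearly circular Wassmap embeddings of rotated letters. Their bound vanishes for some images, such as a centered square. One might still hope to repair it with more features of the image, so that every rotational manifold would be Euclidean up to a universal factor.

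We show that no such repair exists. For every large $N$, we construct a planar random vector whose $N$ equally spaced rotations need distortion at least $c\log\log N$ in every Euclidean space (Theorem \ref{THM:Distortion}). Every bound of mean--covariance type therefore loses an unbounded factor (Corollary \ref{COR:Features}). The reason is that rotations of one image can reproduce flat tori of high dimension (Theorem \ref{THM:Realization}). They can even reproduce the square roots of the earth mover's distances in an arbitrary finite set of images (Example \ref{EX:EMD}).

Finally, we determine the worst behavior of Wassmap on rotations up to logarithmic factors. When all positive eigenvalues are kept, it inflates the root mean square distance of any $N$ points by $O(N^{1/4})$. For prime $N$, rotations of a planar image attain this exponent (Theorem \ref{THM:Wassmap}).

\subsection{Notation and definitions}

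Random vectors have finite second moments, and $m_X$ and $\Sigma_X$ denote the mean and covariance matrix of $X$. The distance $W_2(X,Y)$ is the minimum of $(\E|X-Y|^2)^{1/2}$ over all couplings of the two laws, and $W_1$ is the corresponding minimum of $\E|X-Y|$. The letters $c$ and $C$ denote positive universal constants which may change from line to line.

Let $R_\theta$ be the rotation of $\R^2$ by the angle $\theta$. The \textit{rotational manifold} of $X\in\R^2$ is the set of laws of $R_\theta X$, with the metric $W_2$. Given $N$, we sample it at the angles $\theta_k=2\pi k/N$ and write
\[d_X(j,k)=W_2(R_{\theta_j}X,R_{\theta_k}X),\qquad j,k\in\Z_N=\Z/N\Z.\]
The \textit{Euclidean distortion} $D_N(X)$ is the infimum of those $D\geq1$ for which some map $F$ from $\Z_N$ to a Euclidean space, of any dimension, satisfies
\[D^{-1}d_X(j,k)\leq|F(j)-F(k)|\leq d_X(j,k),\qquad j,k\in\Z_N.\]

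\subsection{Euclidean lower bounds for the Wasserstein distance}

The bound of \cite{HK} is an evaluation, for planar rotations, of the inequality of Dowson and Landau \cite{DL} and Gelbrich \cite{Gel},
\[W_2(Y,Z)^2\geq\beta(Y,Z)^2:=|m_Y-m_Z|^2+\tr\big[\Sigma_Y+\Sigma_Z-2(\Sigma_Y^{\frac12}\Sigma_Z\Sigma_Y^{\frac12})^{\frac12}\big].\]
The following known fact says that $\beta$ is Euclidean up to a factor $\sqrt2$ in every dimension. Matrices carry the Frobenius norm.

\begin{proposition}\label{PROP:Bures}
If $\Phi(Y)=(m_Y,\Sigma_Y^{1/2})$, then $\beta(Y,Z)\leq|\Phi(Y)-\Phi(Z)|\leq\sqrt2\,\beta(Y,Z)$.
\end{proposition}
\begin{proof}
The trace term is the minimum of $\|\Sigma_Y^{1/2}-U\Sigma_Z^{1/2}\|_F^2$ over orthogonal $U$ \cite{BJL}. Taking $U=I$ gives the first inequality. The second follows from the inequality $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\leq\sqrt2\|A-B\|_F$ of Araki and Yamagami \cite{AY}.
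\end{proof}

Each individual rotational manifold is a point or is bi-Lipschitz to a circle, so the question is one of uniformity in $X$.

\begin{proposition}
Suppose the law of $X$ is preserved by exactly $p<\infty$ rotations. Then there is $c_X>0$ with
$c_X|\theta|\leq W_2(X,R_\theta X)\leq(\E|X|^2)^{1/2}|\theta|$ for $|\theta|\leq\pi/p$.
\end{proposition}
\begin{proof}
The coupling $(X,R_\theta X)$ gives the upper bound. The function $\delta(\theta)=W_2(X,R_\theta X)$ is even, subadditive and continuous, and has a minimum $\delta_0>0$ on $[\frac{\pi}{2p},\frac\pi p]$. If $0<\theta\leq\frac\pi p$ and $q=\lfloor\frac{\pi}{p\theta}\rfloor$, then $q\theta$ lies in this interval. Hence $\delta(\theta)\geq\delta_0/q\geq\delta_0p\theta/\pi$.
\end{proof}

Much more is known about the whole Wasserstein space. Andoni, Naor and Neiman \cite{ANN} proved that the square root of every finite metric embeds almost isometrically into $W_2(\R^3)$. They also report the result of Austin and Naor that square roots of finite planar $W_1$ metrics embed into $W_2(\R^2)$ with bounded distortion. Planar $W_1$ does not embed into $L_1$ \cite{NS}, and Gartland and Ostrovskii \cite{GO} recently found the sharp rate on grids. In the positive direction, moment bounds give bi-H\"older embeddings \cite{LM}. The negative results use many freely chosen measures, whereas we are allowed only one measure and its rotations. To our knowledge, it was not known whether $D_N(X)$ is bounded over all $N$ and $X$.

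\section{Examples of Wasserstein distances between rotations of a fixed random vector}

We first realize certain flat tori by planar measures, and then turn translations of such a torus into rotations of the plane.

\subsection{Flat tori from planar graphs}

Let $G=(V,E)$ be a finite connected graph, possibly with loops and parallel edges. Each edge $e$ is oriented from $e^-$ to $e^+$ and has a weight $w_e>0$. For a \textit{flow} $y\in\R^E$, put
\[\|y\|^2=\sum_ew_ey_e^2,\qquad(\partial y)_v=\sum_{e^+=v}y_e-\sum_{e^-=v}y_e.\]
Let $Z=\ker\partial$ be the space of circulations and let $\Lambda=Z\cap\Z^E$. The fundamental cycles of a spanning tree form a basis of both. The \textit{Jacobian torus} of $G$ (see \cite{BHN}) is $J(G)=Z/\Lambda$, with the flat metric
\[d_G(x,x')=\min_{\lambda\in\Lambda}\|x'-x+\lambda\|.\]

Chains of closely spaced atoms were used in \cite{ANN} as fixed wires which carry one extra atom. Here the chains themselves move, like conveyor belts, and a point of $J(G)$ records their positions.

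\begin{proposition}\label{PROP:Belts}
Let $G$ be planar. There are integers $n_K$ and probability measures $\nu^K_x$ on $\R^2$, for $K\geq1$ and $x\in J(G)$, each consisting of $n_K$ atoms of equal mass (repetitions allowed), such that
\[\lim_{K\to\infty}Kn_K\,W_2(\nu_x^K,\nu_{x'}^K)^2=d_G(x,x')^2,\qquad x,x'\in J(G).\]
\end{proposition}

\begin{proof}
Dividing each edge into three edges of weight $w_e/3$ does not change $J(G)$. We may thus assume that $G$ is simple and, by F\'ary's theorem, drawn with noncrossing straight edges of lengths $\ell_e$. Put $K_e=\lceil K\ell_e^2/w_e\rceil$ and $\delta_e=\ell_e/K_e$, so that $KK_e\delta_e^2\to w_e$.

Let $x\in Z$. For each integer $i$ with $0\leq i+x_e<K_e$, place an atom labeled $(e,i)$ on $e$ at distance $\delta_e(i+x_e)$ from $e^-$. Place $|E|+(\partial\lfloor x\rfloor)_v$ further atoms at each vertex $v$, where the floor is taken coordinatewise. Since $\partial\lfloor x\rfloor=-\partial(x-\lfloor x\rfloor)$, these numbers are nonnegative, and the unlabeled configuration depends only on $x$ modulo $\Lambda$. It has $n_K=|V||E|+\sum_eK_e$ atoms. Let $\nu_x^K$ be its empirical measure.

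Choose a label $b_e$ on each edge. Let $S_v(x,b)$ consist of the further atoms at $v$, the atoms $(e,i)$ with $e^-=v$ and $i<b_e$, and those with $e^+=v$ and $i\geq b_e$. These sets partition the configuration. An outgoing edge contributes $b_e+\lfloor x_e\rfloor$ atoms and an incoming edge contributes $K_e-b_e-\lfloor x_e\rfloor$, so
\begin{equation}\label{EQN:Count}
|S_v(x,b)|=|E|+\sum_{e^+=v}K_e-(\partial b)_v.
\end{equation}
Fix representatives with $\|x'-x\|=d_G(x,x')$, let $K$ be large, and take $b_e=\lfloor K_e/2\rfloor$. Implicit constants may depend on the drawing, the weights, $x$ and $x'$. By Birkhoff's theorem, $n_KW_2(\nu^K_x,\nu^K_{x'})^2$ is the least sum of squared displacements of a bijection between the two configurations.

For the upper bound, match atoms with equal labels. By \eqref{EQN:Count}, the sets $S_v(x,b)$ and $S_v(x',b)$ have equally many unmatched atoms. There are $O(1)$ of these, all within $O(1/K)$ of $v$. Matching them arbitrarily gives total cost at most
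\[\sum_eK_e\delta_e^2(x_e'-x_e)^2+O(K^{-2})=\frac{d_G(x,x')^2+o(1)}{K}.\]

For the lower bound, let $T$ be an optimal bijection. By the upper bound, it moves every atom by $O(K^{-1/2})$. Put $\rho=K^{-1/4}$. A point of $e$ at distance at least $\rho/2$ from both ends is at distance at least a constant times $\rho$ from every other edge and every vertex. Hence an atom of either configuration at such a point is matched with a labeled atom of $e$. Among pairs on $e$, the map $T$ preserves order, since otherwise an exchange would lower the cost.

Call an atom of $e$ \textit{deep} if it is at distance at least $\rho$ from both ends. Consecutive deep atoms have consecutive images. Indeed, an atom between the two images would have its preimage on $e$, strictly between the two given atoms. Thus there are integers $\lambda_e$ with $T(e,i)=(e,i+\lambda_e)$ for all deep atoms.

It follows that $T$ maps $S_v(x,b)$ into $S_v(x',b+\lambda)$. For deep atoms this is immediate. The other atoms of $S_v(x,b)$ end within $2\rho$ of $v$, while the atoms $(e,b_e+\lambda_e)$ are near the midpoints of the edges. As both families are partitions, corresponding sets have equal size. Now \eqref{EQN:Count} gives $\partial\lambda=0$, that is, $\lambda\in\Lambda$. The deep atoms alone therefore cost
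\[\sum_e(1-o(1))K_e\delta_e^2(x'_e-x_e+\lambda_e)^2\geq(1-o(1))\frac{d_G(x,x')^2}{K}.\qedhere\]
\end{proof}

\subsection{Rotations}

Next we arrange $N$ given images around a large circle.

\begin{lemma}\label{LEM:Circle}
Let $Y_k\in\R^2$, $k\in\Z_N$, be bounded random vectors, and let $\kappa$ be uniform on $\Z_N$ and independent of them. If $\alpha\in\R^2$ has sufficiently large norm, then $X=R_{\theta_\kappa}(Y_\kappa+\alpha)$ satisfies
\[d_X(j,k)^2=\frac1N\sum_{i\in\Z_N}W_2(Y_{i-j},Y_{i-k})^2.\]
\end{lemma}
\begin{proof}
Suppose $|Y_k|\leq\rho$, and choose $\alpha$ so that the discs of radius $\rho$ about the points $R_{\theta_i}\alpha$ are at mutual distance more than $2\rho$. The vector $R_{\theta_j}X$ lies in the $i$th disc with probability $1/N$, and its conditional law there is that of $R_{\theta_i}(Y_{i-j}+\alpha)$. In any coupling of $R_{\theta_j}X$ and $R_{\theta_k}X$, the mass leaving a disc equals the mass entering it. Recoupling these two portions within each disc does not increase the cost. Hence some optimal coupling respects the discs, and the formula follows.
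\end{proof}

Combining Proposition \ref{PROP:Belts} and Lemma \ref{LEM:Circle} gives our basic construction.

\begin{theorem}\label{THM:Realization}
Let $G$ be a weighted planar graph, let $x\in J(G)$ satisfy $Nx=0$, and let $\varepsilon>0$. There is a random vector $X\in\R^2$ with a smooth, compactly supported density such that
\[|W_2(R_{\theta_j}X,R_{\theta_k}X)-d_G(jx,kx)|\leq\varepsilon,\qquad j,k\in\Z_N.\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{LEM:Circle} with $Y_k/\sqrt{Kn_K}\sim\nu^K_{kx}$. Since $d_G$ is translation invariant, every term $W_2(Y_{i-j},Y_{i-k})$ tends to $d_G(jx,kx)$. The error is thus at most $\varepsilon/2$ for large $K$. Now add to $X$ an independent vector with a smooth density supported in the disc of radius $\varepsilon/4$. This changes each distance by at most $\varepsilon/2$.
\end{proof}

The multiples of a single point can fill the torus as finely as we wish.

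\begin{lemma}\label{LEM:Dense}
Let $b_1,\dots,b_m$ be a basis of $\Lambda$, let $q\geq2$ be an integer, and let $N\geq q^m$. Then $x=\frac1N\sum_iq^{i-1}b_i$ has order $N$ in $J(G)$, and every point of $J(G)$ is within $\frac1q\sum_i\|b_i\|$ of a multiple of $x$.
\end{lemma}
\begin{proof}
The order is $N$ because the first coordinate is $1/N$. Given $t\in[0,1)^m$, the numbers in $[0,1)$ whose first $m$ digits in base $q$ are $\lfloor qt_1\rfloor,\dots,\lfloor qt_m\rfloor$ form a half-open interval of length $q^{-m}$. It contains some $k/N$, and then the fractional part of $q^{i-1}k/N$ is within $1/q$ of $t_i$ for every $i$.
\end{proof}

\subsection{Illustrating the construction}

\begin{example}[Tori of low dimension]
Every lattice of dimension $m\leq3$ has a basis $v_1,\dots,v_m$ such that, with $v_0=-\sum_{i\geq1}v_i$, the numbers $p_{ij}=-\bracket{v_i,v_j}$, $i\neq j$, are nonnegative \cite{CS}. Then $|\sum_ih_iv_i|^2=\sum_{i<j}p_{ij}(h_i-h_j)^2$. If all $p_{ij}$ are positive, let $G$ be the planar dual of the complete graph on $\{0,\dots,m\}$, with weights $p_{ij}$. Its real (respectively, integer) circulations are the differences $h_i-h_j$ of real (respectively, integer) values on the faces. So $J(G)$ is the torus of the given lattice, and the remaining lattices are limits of these. By Theorem \ref{THM:Realization} and Lemma \ref{LEM:Dense}, every flat torus of dimension at most $3$ is a Gromov--Hausdorff limit of sampled rotational manifolds $(\Z_N,d_X)$.
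\end{example}

For the next example, let $H$ be a connected weighted graph with vertex set $V$. If $\sigma\in\Z^V$ has sum zero, its \textit{transportation cost} is
\[\|\sigma\|_{\TC}=\min\Big\{\sum_ew_e|z_e|:\partial z=\sigma\Big\}.\]
By total unimodularity, the minimum is attained by an integer flow. Let $H^M$ be obtained by replacing each edge with a \textit{bundle} of $M$ parallel copies of the same weight. It is planar if $H$ is. Let $P$ be the orthogonal projection onto the circulations of $H^M$. The \textit{Abel--Jacobi map} \cite{BHN} is the homomorphism $A(\sigma)=Py+\Lambda\in J(H^M)$, where $y$ is any integer flow on $H^M$ with $\partial y=\sigma$. The next lemma is suggested by the appearance of transportation costs in the energy of maps with defects \cite{BCL}.

\begin{lemma}\label{LEM:AbelJacobi}
If $z$ is an optimal integer flow for $\sigma$ and $M\geq\|z\|_\infty$, then
\[\Big(1-\frac{\|z\|_\infty}{M}\Big)\|\sigma\|_{\TC}\leq d_{H^M}(A(\sigma),0)^2\leq\|\sigma\|_{\TC}.\]
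\end{lemma}
\begin{proof}
The flow $y_0=y-Py$ is the real flow of least norm with boundary $\sigma$. By Pythagoras, the squared distance is $\min_y\|y\|^2-\|y_0\|^2$, the minimum being over integer flows with boundary $\sigma$. Since $t^2\geq|t|$ for integers, $\|y\|^2\geq\|\sigma\|_{\TC}$. Equality holds when $z_e$ is sent through $|z_e|$ different copies of each edge $e$. Spreading $z_e$ evenly over its bundle gives $\|y_0\|^2\leq\sum_ew_ez_e^2/M\leq\|z\|_\infty\|\sigma\|_{\TC}/M$.
\end{proof}

\begin{example}[Earth mover's distances]\label{EX:EMD}
Let $\mu_1,\dots,\mu_s$ be probability measures on $\R^2$ with finite first moments, and let $\varepsilon>0$. Then there are a single $X\in\R^2$ and angles $\varphi_1,\dots,\varphi_s$ with
\[|W_2(R_{\varphi_a}X,R_{\varphi_b}X)^2-W_1(\mu_a,\mu_b)|\leq\varepsilon\qquad\text{for all }a,b.\]
Indeed, by approximation we may assume that the measures are finitely supported with masses in $\frac1q\Z$. Draw all segments between support points, make each crossing a vertex, and weight the edges by length. In the resulting planar graph $H$, we have $\|q(\mu_a-\mu_b)\|_{\TC}=qW_1(\mu_a,\mu_b)$. By Lemma \ref{LEM:AbelJacobi}, the squared distances between the points $A(q(\mu_a-\mu_1))$ tend to these numbers as $M\to\infty$. Approximate the points using Lemma \ref{LEM:Dense}, apply Theorem \ref{THM:Realization}, and divide $X$ by $\sqrt q$. Thus the embedding theorem of Austin and Naor holds almost isometrically, and within one rotational manifold.
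\end{example}

\section{Lower bounds for the Euclidean distortion}

We now choose a planar graph whose torus is far from Euclidean. The use of Fourier series to bound the distortion of a flat torus goes back to Khot and Naor \cite{KN}. Throughout this section, $n=2^L$ with $L\geq1$, and $H$ is the $n\times n$ grid with unit weights, which has at most $2n^2$ edges. For $\phi\in\R^V$ write $(\nabla\phi)_e=\phi(e^+)-\phi(e^-)$. Since $\bracket{\partial z,\phi}=\bracket{z,\nabla\phi}$, we have
\begin{equation}\label{EQN:Duality}
|\bracket{\sigma,\phi}|\leq\|\sigma\|_{\TC}\|\nabla\phi\|_\infty.
\end{equation}

\subsection{An inequality on the grid}

For $1\leq j\leq L$, partition the vertices into squares $Q$ of side $2^j$. Let $h_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. Put $\sigma_j=\sum_Q\epsilon_Qh_Q$, with independent uniform signs $\epsilon_Q$. The following is a version, for Haar functions, of the Sobolev inequality used by Gartland and Ostrovskii \cite{GO}.

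\begin{lemma}\label{LEM:Grid}
For all signs, $c2^jn^2\leq\|\sigma_j\|_{\TC}\leq n^3$. Moreover, for every $\phi\in\R^V$,
\[\sum_{j=1}^L2^{-j}\,\E|\bracket{\sigma_j,\phi}|\leq C\|\nabla\phi\|_1.\]
\end{lemma}
\begin{proof}
Moving each positive half-square onto its partner costs at most $n^3$ in total. Let $\rho(v)$ be the graph distance in $\Z^2$ from $v$ to the complement of its half-square. The function $\phi=(\rho-\frac12)\sigma_j$ has $\|\nabla\phi\|_\infty\leq1$, and the average of $\rho-\frac12$ is at least $c2^j$. So \eqref{EQN:Duality} gives the lower bound.

In the last inequality, the left side is a seminorm vanishing on constants, and $\|\nabla\phi\|_1=\int\|\nabla\mathbf 1_{\{\phi>t\}}\|_1dt$. We may therefore assume that $\phi$ is an indicator function. Suppose it changes value across $p$ edges, of which $p_Q$ lie in $Q$. We claim that
\[|\bracket{h_Q,\phi}|\leq\min(2^j,p_Q)^2.\]
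This is clear if $p_Q\geq2^j$. Otherwise $\phi$ is constant on some row and some column of $Q$, and so takes one common value on all constant rows and columns. It differs from this value at no more than $p_Q^2$ points of $Q$. As $h_Q$ has sum zero, the claim follows. Hence
\[\E|\bracket{\sigma_j,\phi}|\leq\Big(\sum_Q\min(2^j,p_Q)^4\Big)^{\frac12}\leq\min(2^j,p)^{\frac32}p^{\frac12}.\]
Multiplying by $2^{-j}$ and summing separately over $2^j\leq p$ and $2^j>p$ gives at most $Cp$.
\end{proof}

\subsection{An inequality on the torus}

Let $M=n^9$ and $G=H^M$. The dimension $m$ of $J(G)$ is at most $2n^2M$. For a function $u$ on $J(G)$, define
\[\LL u=\sum_{j=1}^L\sum_{k=1}^n\frac{1}{2^jk^2}\,\E\,u(A(k\sigma_j)).\]
The weights $k^{-2}$ play the same role as in the vertical versus horizontal inequalities on the Heisenberg group \cite{LN}. Note that $\LL1\leq2$. Since $\|k\sigma_j\|_{\TC}\leq n^4\leq M/2$, Lemmas \ref{LEM:AbelJacobi} and \ref{LEM:Grid} give $d_G(A(k\sigma_j),0)^2\geq ck2^jn^2$. Consequently,
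\begin{equation}\label{EQN:Large}
\LL\big[d_G(\cdot,0)^2\big]\geq cn^2L^2.
\end{equation}

The characters of $J(G)$ are $x\mapsto e^{2\pi\ii\bracket{\xi,x}}$, where $\xi$ lies in $\Lambda^*=\{\xi\in Z:\bracket{\xi,\Lambda}\subset\Z\}$. Write $\xi_{e,1},\dots,\xi_{e,M}$ for the coordinates of $\xi$ on the bundle of $e$, and $\bar\xi_e$ for their average. Replacing each coordinate by this average gives the orthogonal projection $\bar\xi$ of $\xi$ onto the space $Z_0$ of circulations that are constant on bundles. We have $\dim Z_0\leq2n^2$ and $\|\bar\xi\|^2=M\sum_e\bar\xi_e^2$.

\begin{proposition}\label{PROP:Character}
For every $\xi\in\Lambda^*$,
\[\LL\big[\sin^2\pi\bracket{\xi,\cdot}\big]\leq C\Big(\frac{\|\xi\|^2}{M}+\|\bar\xi\|^2\Big).\]
\end{proposition}
\begin{proof}
As $\xi$ has an integer sum around every cycle, summing it along a spanning tree gives $\psi\in\R^V$ with $\xi_{e,i}\equiv(\nabla\psi)_e\pmod 1$ for all $e,i$. Let $t_e\in[0,1)$ be this common fractional part. Since $\xi_{e,i}-t_e$ is an integer,
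\[0\leq(\xi_{e,i}-t_e)(\xi_{e,i}-t_e+1)=\xi_{e,i}^2+(1-2t_e)\xi_{e,i}-t_e(1-t_e).\]
Averaging over $i$ and summing over the edges of $H$, we obtain
\[\sum_et_e(1-t_e)\leq a+b,\qquad\text{where}\quad a=\frac{\|\xi\|^2}M,\quad b=\sum_e|\bar\xi_e|.\]

We lift $\psi$ by the averaging argument of D\'avila and Ignat \cite{DI}. Let $\phi$ be the fractional part of $\psi+s$, with $s$ uniform on $[0,1)$. Then $(\nabla\phi)_e$ equals $t_e$ with probability $1-t_e$ and equals $t_e-1$ otherwise. Its mean absolute value is $2t_e(1-t_e)$, so we may fix $s$ with $\|\nabla\phi\|_1\leq2(a+b)$.

If $y$ is an integer flow on $G$ with $\partial y=\sigma$, then $\bracket{\xi,Py}=\bracket{\xi,y}\equiv\bracket{\sigma,\phi}\pmod1$. Also $\sum_{k\leq n}k^{-2}\sin^2(\pi kt)\leq C\min(|t|,nt^2)$ for real $t$, where the first bound follows by splitting the sum at $k=1/|t|$. Therefore
\[\LL\big[\sin^2\pi\bracket{\xi,\cdot}\big]\leq C\sum_{j=1}^L2^{-j}\,\E\min\big(|\bracket{\sigma_j,\phi}|,\,n\bracket{\sigma_j,\phi}^2\big).\]
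If $b\leq a$, Lemma \ref{LEM:Grid} bounds this by $Ca$. If $b>a$, then $|\bracket{\sigma_j,\phi}|\leq4n^3b$ by \eqref{EQN:Duality}. In this case the sum is at most $Cn^7b^2\leq Cn^9\sum_e\bar\xi_e^2=C\|\bar\xi\|^2$.
\end{proof}

\begin{proposition}\label{PROP:Net}
Let $\Gamma\subset J(G)$ be finite, and suppose every point of $J(G)$ is within $1/m$ of $\Gamma$. If a map $F$ from $\Gamma$ to a Euclidean space satisfies $D^{-1}d_G(x,y)\leq|F(x)-F(y)|\leq d_G(x,y)$ with $D\geq1$, then $D\geq cL$.
\end{proposition}
\begin{proof}
Put $\eta=1/m$, and extend $F$ to $J(G)$ by a Borel choice of nearest point in $\Gamma$. Then
\[|F(x)-F(y)|\leq d_G(x,y)+2\eta,\qquad d_G(x,y)\leq D|F(x)-F(y)|+2\eta.\]
Extend an orthonormal basis of $Z_0$ to an orthonormal basis $v_1,\dots,v_m$ of $Z$, and let
\[\tilde F(x)=\int_{[0,1]^m}F\Big(x+\eta\sum_is_iv_i\Big)ds.\]
This function is Lipschitz, and $|\tilde F-F|\leq\eta\sqrt m+2\eta\leq3$. Its derivative along $v_i$ is almost everywhere an average of quotients $(F(z+\eta v_i)-F(z))/\eta$, so it has norm at most $3$. Let $\omega_\xi$ be the squared norm of the Fourier coefficient of $\tilde F$ at $\xi$, taken with respect to the Haar probability measure. Parseval's identity gives $4\pi^2\sum_\xi\omega_\xi\bracket{\xi,v_i}^2\leq9$ for each $i$, whence
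\[\sum_\xi\omega_\xi\Big(\frac{\|\xi\|^2}M+\|\bar\xi\|^2\Big)\leq C\Big(\frac mM+\dim Z_0\Big)\leq Cn^2.\]
By Proposition \ref{PROP:Character}, the function
\[u(y)=\int_{J(G)}|\tilde F(x+y)-\tilde F(x)|^2dx=4\sum_\xi\omega_\xi\sin^2\pi\bracket{\xi,y}\]
satisfies $\LL u\leq Cn^2$. On the other hand, $d_G(y,0)\leq D(|\tilde F(x+y)-\tilde F(x)|+8)$ for every $x$, so $d_G(y,0)^2\leq2D^2(u(y)+64)$. Applying $\LL$ and using \eqref{EQN:Large} gives $cn^2L^2\leq CD^2n^2$.
\end{proof}

\subsection{The lower bound for rotations}

\begin{theorem}\label{THM:Distortion}
For every sufficiently large $N$, there is a random vector $X\in\R^2$ with a smooth, compactly supported density such that the laws of $R_{\theta_k}X$, $k\in\Z_N$, are distinct and
\[D_N(X)\geq c\log\log N.\]
\end{theorem}
\begin{proof}
Let $n=2^L$ be the largest power of two with $n^{12}\leq\log N$, and let $G$ and $m\leq2n^{11}$ be as above. A fundamental cycle of $G$ has at most $n^2$ edges, hence norm at most $n$. For $q=m^2n$ and large $N$, we have $m\log q\leq Cn^{11}\log n\leq\log N$. By Lemma \ref{LEM:Dense}, there is a point $x$ of order $N$ whose multiples satisfy the hypothesis of Proposition \ref{PROP:Net}. Apply Theorem \ref{THM:Realization} with $\varepsilon$ equal to half the least distance between these multiples. Then $\frac12d_G(jx,kx)\leq d_X(j,k)\leq\frac32d_G(jx,kx)$, and so $D_N(X)\geq cL\geq c\log\log N$.
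\end{proof}

\begin{corollary}\label{COR:Features}
Let $X$ be as in Theorem \ref{THM:Distortion}. Let $Y_k$, $k\in\Z_N$, be random vectors of any common dimension with $\beta(Y_j,Y_k)\leq d_X(j,k)$ for all $j,k$. Then for some $j\neq k$,
\[\beta(Y_j,Y_k)\leq\frac{C}{\log\log N}\,W_2(R_{\theta_j}X,R_{\theta_k}X).\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{THM:Distortion} to the map $F(k)=\Phi(Y_k)/\sqrt2$ and use Proposition \ref{PROP:Bures}.
\end{proof}

\begin{remark}
The bound of \cite{HK} is the case $Y_k=R_{\theta_k}X$. The corollary also covers $Y_k=\Psi(R_{\theta_k}X)$ for every $1$-Lipschitz feature map $\Psi:\R^2\to\R^d$, even one chosen with full knowledge of $X$. The sliced $W_2$ distance and kernel mean discrepancies are Hilbert space distances, so Theorem \ref{THM:Distortion} applies to them directly.
\end{remark}

\section{Applications to Wassmap embeddings}

Let $d$ be a metric on $N\geq2$ points, and let $\Delta_{jk}=d(j,k)^2$. Multidimensional scaling forms $B=-\frac12\Pi\Delta\Pi$, where $\Pi$ is the orthogonal projection onto vectors with sum zero. When all positive eigenvalues are kept, it returns points $z_k$ whose Gram matrix is the positive part $B_+$. For $d=W_2$, this is Wassmap without the optional graph step \cite{HHK}. We measure its error by the \textit{inflation}
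\[I(d)=\left(\frac{\sum_{j,k}|z_j-z_k|^2}{\sum_{j,k}\Delta_{jk}}\right)^{\frac12}=\left(\frac{2N\tr B_+}{\sum_{j,k}\Delta_{jk}}\right)^{\frac12},\]
which equals $1$ for Euclidean data. It is known that negative eigenvalues can make the error grow with the embedding dimension \cite{SVRG,TP}. We show that rotations exhibit this effect to nearly the greatest possible extent.

\subsection{Inflation and Fourier coefficients}

For a function $f$ on $\Z_N$, let $\hat f(\xi)=\frac1N\sum_kf(k)e^{-2\pi\ii\xi k/N}$ and $\|f\|_*=\sum_\xi|\hat f(\xi)|$. This norm is submultiplicative, and $\|f\|_*^2\leq\sum_k|f(k)|^2$ by Cauchy--Schwarz and Parseval. We use the same notation on $\Z_N^3$.

\begin{proposition}\label{PROP:Inflation}
Every metric on $N$ points satisfies $I(d)\leq\sqrt2N^{1/4}$. If $d(j,k)^2=f(j-k)$ on $\Z_N$, then $I(d)^2=\|f\|_*/(2\hat f(0))$.
\end{proposition}
\begin{proof}
For any point $o$, we have $B=\Pi B^o\Pi$ with $B^o_{jk}=\frac12(\Delta_{jo}+\Delta_{ko}-\Delta_{jk})$. The triangle inequality gives $|B^o_{jk}|\leq d(j,o)d(k,o)$. Thus $\tr B_+\leq\sqrt N\|B^o\|_F\leq\sqrt N\sum_j\Delta_{jo}$, and averaging over $o$ proves the first claim.

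In the second case, $B$ has eigenvalues $0$ and $-\frac N2\hat f(\xi)$ for $\xi\neq0$. Since $\sum_\xi\hat f(\xi)=f(0)=0$ and $\hat f(0)>0$, we get $\tr B_+=\frac N4\|f\|_*$. Finally, $\sum_{j,k}\Delta_{jk}=N^2\hat f(0)$.
\end{proof}

From now on, $N$ is a large prime, $\ell=\lceil\log_2N\rceil$, and $\tau(k)$ is the representative of $k/N$ modulo $1$ in $(-\frac12,\frac12)$.

\begin{lemma}\label{LEM:Parity}
There are integers $a_0,\dots,a_\ell$ with sum zero such that the integer-valued function $h(k)=\sum_{i=0}^\ell\tau(a_ik)$ satisfies $\|(-1)^h\|_*\geq c\sqrt N/\ell^3$.
\end{lemma}
\begin{proof}
The function $\chi(k)=e^{\pi\ii\tau(k)}$ has total variation at most $\pi+2$ around $\Z_N$. Summation by parts gives $|\hat\chi(\xi)|\leq C/|\xi|$ for $0<|\xi|<N/2$, so $\|\chi\|_*\leq C\ell$. For $k\in\Z_N^3$, put
\[U(k)=\chi(k_1)\chi(k_2)\overline{\chi(k_3)\chi(k_1+k_2-k_3)}.\]
Then $\|U\|_*\leq C\ell^4$. Moreover, $U(k)=1$ if $|\tau(k_1)+\tau(k_2)-\tau(k_3)|<\frac12$, and $U(k)=-1$ otherwise. A sum of three independent uniform variables on $(-\frac12,\frac12)$ lies in that interval with probability $\frac23$. Hence $\hat U(0)\to\frac13$ as $N\to\infty$.

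Consider
\[\Psi(k)=\frac1N\sum_{a\in\Z_N}U(ak)=\sum_{\xi:\,\xi\cdot k=0}\hat U(\xi).\]
As $N$ is prime, each $\xi\neq0$ occurs on the right for a fraction $1/N$ of all $k$. So the mean of $|\Psi-\hat U(0)|$ is at most $C\ell^4/N$. We always have $|\Psi|\leq1$, and by Markov's inequality $|\Psi|\leq\frac12$ outside a fraction $C\ell^4/N$ of $\Z_N^3$.

Choose $a_1,\dots,a_\ell$ independently and uniformly in $\{0,\dots,N-1\}$, and let $g(k)=\prod_{i=1}^\ell\chi(a_ik)$. Then
\[\E\sum_\xi|\hat g(\xi)|^4=\frac1{N^3}\sum_{k\in\Z_N^3}\E\prod_{i=1}^\ell U(a_ik)=\frac1{N^3}\sum_{k\in\Z_N^3}\Psi(k)^\ell\leq\frac{C\ell^4}{N}.\]
Fix a choice for which $\sum_\xi|\hat g(\xi)|^4$ obeys this bound. H\"older's inequality gives
\[1=\sum_\xi|\hat g(\xi)|^2\leq\|g\|_*^{2/3}\Big(\sum_\xi|\hat g(\xi)|^4\Big)^{1/3},\]
so $\|g\|_*\geq c\sqrt N/\ell^2$. With $a_0=-\sum_{i\geq1}a_i$, we have $g(k)=(-1)^{h(k)}\overline{\chi(a_0k)}$. Hence $\|g\|_*\leq C\ell\,\|(-1)^h\|_*$.
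\end{proof}

\subsection{The worst case for rotations}

\begin{theorem}\label{THM:Wassmap}
For every sufficiently large prime $N$, there is a random vector $X\in\R^2$ with a smooth, compactly supported density such that
\[\frac{cN^{1/4}}{(\log N)^{12}}\leq I(d_X)\leq\sqrt2N^{1/4}.\]
Moreover, $X$ can be chosen with $D_N(X)<2$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{PROP:Inflation}. Take $a_i$ and $h$ from Lemma \ref{LEM:Parity}, and note that $|h|\leq\ell$. For $s\in\Z$, let $p_r(s)$ be the least sum of squares of $r$ integers with sum $s$. Its increment from $s\geq0$ to $s+1$ is $2\lfloor s/r\rfloor+1$, so
\[p_r(s)=|s|+2\sum_{j\geq1}(|s|-jr)_+.\]
For $|s|\leq\ell$, we have $p_\ell(s)=|s|$ and
\[(-1)^s=1-2|s|-4\sum_{t=1}^\ell(-1)^t(|s|-t)_+.\]
In the same range, inversion with the M\"obius function $\mu$ gives
\[2(|s|-t)_+=\sum_{j\leq\ell/t}\mu(j)\big(p_{jt}(s)-p_\ell(s)\big).\]
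Thus $(-1)^h-1$ is a linear combination of $p_1(h),\dots,p_\ell(h)$ whose coefficients have total absolute value at most $C\ell^2$. We can therefore fix $r$ with
\begin{equation}\label{EQN:Spectrum}
\|p_r(h)\|_*\geq c\sqrt N/\ell^5.
\end{equation}

Let $G$ consist of two vertices joined by $\ell+1$ edges of weight $w=\ell^{18}$ and $r$ edges of weight $1$, all oriented in the same direction. Let $x=\frac1N(a_0,\dots,a_\ell,0,\dots,0)\in J(G)$. It has order $N$, since $N$ is prime and $h$ is not identically zero. By the definition of $d_G$,
\[f(k):=d_G(kx,0)^2=\min\Big\{w\sum_{i=0}^\ell y_i^2+p_r\Big(\sum_{i=0}^\ell y_i\Big):y_i\in\tau(a_ik)+\Z\Big\}.\]
Put $S(k)=\sum_i\tau(a_ik)^2$. The choice $y_i=\tau(a_ik)$ minimizes the first sum, so
\[f=wS+p_r(h)-\gamma,\qquad\text{where}\quad0\leq\gamma\leq p_r(h)\leq h^2\leq\ell^2.\]
Changing $y_i$ from this choice raises the first term by at least $w(1-2|\tau(a_ik)|)$. Hence $\gamma(k)=0$ unless this quantity is below $\ell^2$ for some $i$. That happens for a fraction at most $(\ell+1)(\ell^2/w+1/N)\leq C\ell^{-15}$ of all $k$. It follows that $\|\gamma\|_*\leq C\sqrt N\ell^{-11/2}$.

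The periodic extension of $t^2$ from $[-\frac12,\frac12]$ has an absolutely convergent Fourier series, so $\|wS\|_*\leq C\ell^{19}$. Together with \eqref{EQN:Spectrum}, this gives $\|f\|_*\geq c\sqrt N/\ell^5$ for large $N$. Since $\hat f(0)\leq C\ell^{19}$, we obtain
\[\frac{\|f\|_*}{2\hat f(0)}\geq\frac{c\sqrt N}{\ell^{24}}.\]

Finally, $wS\leq f\leq wS+h^2\leq(w+\ell+1)S$ by Cauchy--Schwarz. As $4|t|\leq|e^{2\pi\ii t}-1|\leq2\pi|t|$ for $|t|\leq\frac12$, the map $kx\mapsto(e^{2\pi\ii a_ik/N})_{i=0}^\ell$ has distortion at most $\frac\pi2+o(1)$. Both conclusions now follow from Proposition \ref{PROP:Inflation} and Theorem \ref{THM:Realization} with $\varepsilon$ sufficiently small.
\end{proof}

Theorems \ref{THM:Distortion} and \ref{THM:Wassmap} thus describe different failures. In the first, no good Euclidean embedding exists. In the second, one exists in dimension $O(\log N)$, but the embedding given by $B_+$ is far from it.

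\section{Conclusion}

The mean--covariance bound for planar rotations cannot be improved to a Euclidean estimate that is accurate within a universal factor, and the worst inflation of Wassmap on $N$ rotations is $N^{1/4-o(1)}$ along the primes. Our examples have fine structure and need very large $N$, so they are consistent with the good numerical behavior of simple shapes in \cite{HK}. We have not determined the exact growth of the distortion, and we leave the following questions open.
\begin{itemize}
\item Where does $\sup_XD_N(X)$ lie between $c\log\log N$ and Bourgain's bound $C\log N$ \cite{Bou}, which holds for all metrics on $N$ points?
\item Is $D_N(X)$ uniformly bounded when $X$ is uniform on a convex set, or has a log-concave density?
\item Is a logarithmic loss necessary in Theorem \ref{THM:Wassmap}?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ANN} A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. \textit{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51:657--700, 2018.
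\bibitem{AY} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \textit{Comm. Math. Phys.}, 81:89--96, 1981.
\bibitem{BHN} R. Bacher, P. de la Harpe, and T. Nagnibeda. The lattice of integral flows and the lattice of integral cuts on a finite graph. \textit{Bull. Soc. Math. France}, 125:167--198, 1997.
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim. On the Bures--Wasserstein distance between positive definite matrices. \textit{Expo. Math.}, 37:165--191, 2019.
\bibitem{Bou} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \textit{Israel J. Math.}, 52:46--52, 1985.
\bibitem{BCL} H. Brezis, J.-M. Coron, and E. H. Lieb. Harmonic maps with defects. \textit{Comm. Math. Phys.}, 107:649--705, 1986.
\bibitem{CS} J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. \textit{Proc. Roy. Soc. London A}, 436:55--68, 1992.
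\bibitem{DI} J. D\'avila and R. Ignat. Lifting of BV functions with values in $S^1$. \textit{C. R. Math. Acad. Sci. Paris}, 337:159--164, 2003.
\bibitem{DL} D. C. Dowson and B. V. Landau. The Fr\'echet distance between multivariate normal distributions. \textit{J. Multivariate Anal.}, 12:450--455, 1982.
\bibitem{GO} C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
\bibitem{Gel} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \textit{Math. Nachr.}, 147:185--203, 1990.
\bibitem{HHK} K. Hamm, N. Henscheid, and S. Kang. Wassmap: Wasserstein isometric mapping for image manifold learning. arXiv:2204.06645, 2022.
\bibitem{HK} K. Hamm and A. Korzeniowski. On Wasserstein distances for affine transformations of random vectors. arXiv:2310.03945, 2023.
\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \textit{Math. Ann.}, 334:821--852, 2006.
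\bibitem{LN} V. Lafforgue and A. Naor. Vertical versus horizontal Poincar\'e inequalities on the Heisenberg group. \textit{Israel J. Math.}, 203:309--339, 2014.
\bibitem{LM} C. Letrouit and Q. M\'erigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
\bibitem{NS} A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. \textit{SIAM J. Comput.}, 37:804--826, 2007.
\bibitem{NN} E. Negrini and L. Nurbekyan. Applications of no-collision transportation maps in manifold learning. arXiv:2304.00199, 2023.
\bibitem{SVRG} R. Sonthalia, G. Van Buskirk, B. Raichel, and A. C. Gilbert. How can classical multidimensional scaling go wrong? arXiv:2110.11430, 2021.
\bibitem{TP} J. Tsang and R. Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703, 2014.
\end{thebibliography}

\end{document}
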